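# One-parameter frequency estimator: exact local convergence rate for all gains and an unbounded region of attraction for small gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online frequency estimation is a basic task in signal processing and adaptive control. Ruderman's sign-based adaptive notch filter performs it with three states and one gain $\gamma$. Its existing convergence analysis assumes a small gain and neglects the filter transients. We analyze the unmodified estimator without this approximation. For a pure sinusoid of amplitude $k$ and frequency $\omega_0$, the locked state is locally exponentially stable for every $\gamma>0$. The exact rate is determined by a cubic polynomial. It is asymptotic to $(2/\pi)\gamma k/\omega_0$ for small gains, never exceeds $2\omega_0/3$, and is of order $\gamma^{-2/3}$ for large gains. When $\gamma k/\omega_0^2$ is below an absolute constant, we obtain an unbounded region of attraction. For a filter starting at rest, it contains all initial estimates above a constant multiple of $\gamma k/\omega_0$. This order is optimal for keeping the estimate positive. Sufficiently small bounded noise and slow drifts of amplitude and frequency add at most a proportional residual error. Finally, convergence from all initial states fails: for every sufficiently small gain, there is a periodic solution with a positive initial estimate that never locks.

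*Keywords:* frequency estimation, adaptive notch filter, Floquet multipliers, region of attraction

## 1. Introductory note

Recovering the frequency of a measured oscillation in real time is needed in vibration control, disturbance rejection and the synchronization of power converters. One family of solutions consists of adaptive notch filters (ANF), in which the estimate tunes the filter that processes the signal (see, e.g., [1–4]). Their classical convergence theory relies on slow adaptation. Adaptive observers and identifiers (e.g., [5, 6]) and specially constructed phase-locked loops (e.g., [7]) achieve global convergence without that restriction, using other structures and several design parameters. For frequency-locked loops, stability regions in the parameter space have been determined from linear time-periodic models (e.g., [8]).

The ANF of Ruderman [9] is attractive because only one gain has to be tuned. It has recently been applied to motor drives in [10], where its convergence theorem is restated with a reference to the original proof. That proof replaces the filter state by its steady-state response. It therefore leaves open whether a larger gain destabilizes the estimator, which initial states lead to lock, and what the true rate is. We are not aware of a later analysis of these questions. This paper removes the small-gain assumption from local exponential convergence and determines the exact rate. For small gains, it proves convergence from an unbounded set of initial states.

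Section 2 specifies the signals. Section 3 recalls the estimator and its existing convergence statement, and explains how our results differ. The theorems and their proofs are in Section 4. Section 5 gives examples that limit possible extensions, and Section 6 concludes.

## 2. Problem statement

The measured signal is
$$
\sigma(t)=k(t)\sin\vartheta(t)+\eta(t),\qquad \dot\vartheta(t)=\omega_0(t), \tag{1}
$$
with an arbitrary initial phase. The amplitude $k>0$ and the unknown frequency $\omega_0>0$ are Lipschitz functions, and the noise $\eta$ is measurable and bounded. In fixed physical units, we put
$$
\nu=\operatorname*{ess\,sup}_{t\ge0}\bigl(|\eta|+|\dot k|+|\dot\omega_0|\bigr).
$$
The signal is called *nominal* if $\nu=0$. Unlike [9], we allow the frequency to drift, and we treat the noise pathwise rather than statistically. The aim is an estimate $\theta(t)$ that converges exponentially to $\omega_0$ for nominal signals and has a residual error $O(\nu)$ for small $\nu$.

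## 3. Sign-based adaptive notch filter

The estimator of [9], which modifies those of [3, 4], is
$$
\dot x_1=x_2,\qquad \dot x_2=-\theta^2x_1+2\theta(\sigma-x_2), \tag{2}
$$
$$
\dot\theta=-\gamma\,\operatorname{sign}(x_1)(\sigma-x_2),\qquad \gamma>0. \tag{3}
$$
We allow $\operatorname{sign}(0)$ to take any value in $[-1,1]$, so the theorems below hold for all Filippov solutions [11]. The deviation from the *locked state* and the dimensionless gain are
$$
\xi=\Bigl(x_1+\frac{k}{\omega_0}\cos\vartheta,\;\; x_2-k\sin\vartheta,\;\; \theta-\omega_0\Bigr),\qquad \mu=\frac{\gamma k}{\omega_0^2}.
$$
For a nominal signal, $\xi\equiv0$ is a solution.

Theorem 1 of [9] states that, for small $\gamma$ and slowly varying $k$, the estimate converges to $\omega_0$ from any $\theta(0)>0$. The stated exponential rate is $0.5\,\gamma k/\omega_0$ plus a small positive constant, independently of the noise. The argument treats $\theta$ as frozen in (2).

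We keep (2), (3) unchanged and obtain (i) local exponential stability and the exact rate for every gain, (ii) an unbounded region of attraction whenever $\mu$ is below an absolute constant, and (iii) an error bound under small noise and drift. We also show (iv) that a restriction on the initial filter state and a residual error under bounded noise are both unavoidable.

The frozen response and its error amplitude $\Omega$, used in the proof of Theorem 3, are taken from [9]. Periodic linearization is used for related loops in [8]. The other tools are classical: Sturm comparison, Picone's identity, the Liouville transformation and Sonin-type monotone functions (see, e.g., [12]), and Liénard's energy functions.

## 4. Main results

For a nominal signal, we measure time, $\theta$, $x_1$ and $x_2$ in the units $1/\omega_0$, $\omega_0$, $k/\omega_0$ and $k$, respectively. After a shift of the time origin, (2), (3) become
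$$
\dot x=y,\qquad \dot y=-\theta^2x+2\theta(\sigma-y),\qquad \dot\theta=-\mu s(\sigma-y), \tag{4}
$$
where $\sigma=\sin t$ and $s=\operatorname{sign}(x)$. The locked state is $(p,\sigma,1)$ with $p=-\cos t$. Below, $c$ and $C$ are positive constants that may change between lines, and $\asymp$ means equality up to positive absolute factors. Auxiliary symbols are local to each proof.

Between two zeros of $p$, the linearization of (4) reduces to a Mathieu equation. Let $U$ be defined on $[0,\pi]$ by
$$
U''+qU=0,\qquad q(r)=2\mu\sin r,\qquad U(0)=0,\quad U'(0)=1. \tag{5}
$$
With $\rho=e^{-\pi}$, put
$$
u=U(\pi),\qquad A=\int_0^\pi e^{-r}U\,dr,\qquad B=\int_0^\pi e^{r-2\pi}U\,dr,
$$
$$
\chi(\lambda)=\lambda^3+(1-2\rho u-2A)\lambda^2+(2B-2\rho u-\rho^2)\lambda-\rho^2. \tag{6}
$$
Stability depends on the signs of $\chi(\pm1)$. The following lemma fixes these signs, although $U$ oscillates arbitrarily often as $\mu$ grows.

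**Lemma 1.** *For every $\mu>0$, one has $|U(r)|\le r$ on $[0,\pi]$ and*
$$
I:=\int_0^\pi\cosh(\pi-r)\,U(r)\,dr>0 .
$$
*As $\mu\to\infty$, $\max|U|\to0$ and $I\asymp\mu^{-2/3}$.*

*Proof.* Write $w(r)=\cosh(\pi-r)$.

*The case $\mu\le2$.* Since $q\le4$, Sturm comparison gives $U\ge\frac12\sin2r$ on $[0,\pi/2]$. Up to its first positive zero, $U$ is concave, so $0\le U\le r$ there. The function $U'^2+qU^2$ has derivative $q'U^2$ and is therefore largest at $\pi/2$. Hence, on $[0,\pi]$,
$$
U'^2\le1+4\int_0^{\pi/2}r^2\cos r\,dr=\pi^2-7<1.7^2 .
$$
After the first positive zero, if there is one, we thus have $|U|\le1.7(r-\pi/2)\le r$. It follows that
$$
I\ge\int_0^{\pi/2}w\,\frac{\sin 2r}{2}\,dr-1.7\int_{\pi/2}^{\pi}w\,\Bigl(r-\frac\pi2\Bigr)dr
=\frac{\cosh\pi+\cosh\frac\pi2}{5}-1.7\Bigl(\cosh\frac\pi2-1\Bigr)>0.25 .
$$

From now on $\mu>2$.

*The first maximum.* Suppose that $U'>0$ on $[0,R)$, where $R\le\pi/2$. For $g=\sin(\pi r/2R)$, Picone's identity gives
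$$
\int_0^R(g'^2-qg^2)\,dr=\int_0^R\Bigl(g'-\frac{gU'}{U}\Bigr)^2dr+\frac{U'(R)}{U(R)}\ge0 .
$$
Concavity of $q$ gives $q(r)\ge q(R)r/R$, and hence
$$
q(R)R^2\le\frac{\pi^2/8}{1/4+1/\pi^2}<3.52 .
$$
This inequality fails at $R=1.02$. So $U'$ has a first zero $r_0<1.02$. Put $U_0=U(r_0)$, $b=\sqrt{q(r_0)}$ and $r_1=\pi-r_0$. Then
$$
\pi^2/4\le b^2r_0^2<3.52, \tag{7}
$$
where the lower bound follows from $\int_0^{r_0}U'^2=\int_0^{r_0}qU^2\le b^2\int_0^{r_0}U^2$ and Wirtinger's inequality.

On $[0,r_0]$, we have $U_0r/r_0\le U\le r$. Therefore
$$
1=\int_0^{r_0}qU\,dr\le b^2r_0U_0,\qquad r_0-U_0=\int_0^{r_0}(r_0-r)qU\,dr\ge \frac{b^2r_0^2}{12}U_0 ,
$$
which gives
$$
r_0/3.52\le U_0\le 5r_0/6 . \tag{8}
$$

*Bounds after the first maximum.* On $[r_0,\pi/2]$, the function $U^2+U'^2/q$ is nonincreasing, so $|U|\le U_0$ there. To pass beyond $\pi/2$, put $V=q^{1/4}U$ and $d\tau=\sqrt q\,dr$. Then
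$$
V_\tau=q^{-1/4}\Bigl(U'+\frac{\cot r}{4}U\Bigr),\qquad V_{\tau\tau}+(1+\Delta)V=0,\qquad \Delta=\frac{5\cot^2r+4}{16q}.
$$
The function $\Delta$ decreases before $\pi/2$ and increases after it. Thus $Q=V_\tau^2+(1+\Delta)V^2$ is nonincreasing before $\pi/2$, and $Q/(1+\Delta)$ is nonincreasing after it. For $\pi/2\le r<\pi$, this gives
$$
V^2+\frac{V_\tau^2}{1+\Delta}\le Q(r_0)=\kappa bU_0^2,\qquad \kappa=1+\frac{6\cot^2r_0+4}{16b^2}.
$$
By (7) and $r_0\cot r_0\le1-r_0^2/3$, we have $\kappa\le1+(6+\frac23r_0^4)/(4\pi^2)<1.21$.

Now use $q\ge b^2$ on $[\pi/2,r_1]$. At $r_1$, also apply the Cauchy–Schwarz inequality to $U'=q^{1/4}V_\tau-\frac14q^{-1/4}V\cot r$. The result is
$$
|U|\le1.1\,U_0\ \text{ on }[\pi/2,r_1],\qquad |U'(r_1)|\le\kappa bU_0\le1.21\,bU_0 . \tag{9}
$$

Since $q(\pi-r)=q(r)$, on $[r_1,\pi]$ we can write
$$
U(r)=\frac{U(r_1)}{U_0}U(\pi-r)+U'(r_1)S(r), \tag{10}
$$
where $S''+qS=0$, $S(r_1)=0$ and $S'(r_1)=1$. The solution $U(\pi-r)$ is positive on $[r_1,\pi)$. Sturm separation and concavity therefore give $0\le S\le r-r_1$.

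By (7)–(10), $|U(r)|\le0.94+1.9(r-r_1)\le r$ on $[r_1,\pi]$. On $[r_0,r_1]$, we have $|U|\le1.1U_0\le r_0$. This proves $|U|\le r$. The same estimates give $\max|U|=O(r_0)$.

*The integral.* The function $f=w/q$ is log-convex, so $f''\ge0$. Since $wU=f\cdot(U_0-U)''$, two integrations by parts on $[r_0,r_1]$, together with (10), give
$$
\begin{aligned}
I={}&\int_0^{r_0}\Bigl(w+\frac{U(r_1)}{U_0}\cosh r\Bigr)U\,dr
+U'(r_1)\Bigl(\int_{r_1}^{\pi}wS\,dr-f(r_1)\Bigr)\\
&+\Bigl[\int_{r_0}^{r_1}f''\,(U_0-U)\,dr-f'(r_1)\bigl(U_0-U(r_1)\bigr)\Bigr].
\end{aligned}\tag{11}
$$
We bound the three terms from below.

In the first term, the weight is at least $w-1.1\cosh r_0>0$. Using $U\ge U_0r/r_0$ and Jensen's inequality, this term is at least
$$
\tfrac12\bigl[\cosh(\pi-\tfrac23r_0)-1.1\cosh r_0\bigr]U_0r_0\ge2.08\,U_0r_0 .
$$

In the second term, (7) gives $0\le\int_{r_1}^\pi wS\le\frac12r_0^2\cosh r_0\le2f(r_1)$. Since $\cosh r_0\le1+0.55r_0^2$, the modulus of this term is at most
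$$
1.21\,U_0\,b^{-1}\cosh r_0\le0.771(1+0.55r_0^2)\,U_0r_0 .
$$

In the third term, $U_0-U\ge0$ on $[r_0,\pi/2]$ and $U_0-U\ge-0.1U_0$ on $[\pi/2,r_1]$. The term is therefore at least
$$
-f'(r_1)\bigl(1.1U_0-U(r_1)\bigr)+0.1\,U_0f'(\pi/2).
$$
Here $0\le1.1U_0-U(r_1)\le2.2U_0$, and
$$
f'(r_1)=\frac{\cosh r_0\cot r_0-\sinh r_0}{b^2}\le\frac{1-r_0^2/2}{b^2r_0},\qquad
f'(\pi/2)=-\frac{\sinh(\pi/2)\sin r_0}{b^2}\ge-r_0 .
$$
So the third term is at least $-[0.892(1-r_0^2/2)+0.1]\,U_0r_0$.

Adding the three bounds gives $I\ge0.3\,U_0r_0>0$. Conversely, $f'(r_0)$ and $f'(r_1)$ are $O(r_0)$, so every term of (11) is $O(U_0r_0)$. Finally, (7) and (8) give $U_0\asymp r_0\asymp\mu^{-1/3}$. ∎

We can now prove exponential convergence with no restriction on the gain.

**Theorem 2.** *Let the signal (1) be nominal. For every $\gamma>0$, all roots $\lambda_i$ of (6) lie in the open unit disc, so that*
$$
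\beta=-\frac{\omega_0}{\pi}\ln\max_i|\lambda_i|>0. \tag{12}
$$
*For each $0<\beta'<\beta$, there are $\alpha,r_*>0$ such that every solution of (2), (3) with $|\xi(t_1)|\le r_*$ satisfies*
$$
|\xi(t_2)|\le\alpha\,|\xi(t_1)|\,e^{-\beta'(t_2-t_1)}\qquad\text{for all }t_2\ge t_1. \tag{13}
$$
*No such bound holds with $\beta'>\beta$, even with only $|\theta(t_2)-\omega_0|$ on the left. Moreover, $\beta\le2\omega_0/3$ for all gains, and*
$$
\beta=\frac2\pi\,\frac{\gamma k}{\omega_0}\bigl(1+O(\mu)\bigr)\quad(\mu\to0),\qquad \beta\asymp\omega_0\,\mu^{-2/3}\quad(\mu\to\infty). \tag{14}
$$

*Proof.* *Linearization.* For later use, let the input of (4) be $\sin t+d(t)$. With $z=x-p$ and $\varepsilon=\theta-1$, we have $\xi=(z,\dot z,\varepsilon)$ and
$$
\ddot z+2\dot z+z=-2p\varepsilon+R_1,\qquad \dot\varepsilon=\mu\operatorname{sign}(p)\,\dot z+R_2 . \tag{15}
$$
The signs of $x$ and $p$ agree when $|p|>|z|$. For $|\xi|\le1$, it follows that
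$$
|R_1|+|R_2|\le C\bigl(|\xi|^2+|d|+|\xi|\,\mathbf 1_{\{|p|\le|\xi|\}}\bigr).
$$
Let $\Phi$ be the transition matrix of (15) with $R_1=R_2=0$. Fix $T>0$, and let $m_0=|\xi(t_1)|+\sup|d|$ be small. Gronwall's inequality gives $|\xi|\le C_Tm_0$ on $[t_1,t_1+T]$. The zeros of $p$ are simple, so the indicator is nonzero only on a set of measure $O(m_0)$. Variation of constants yields
$$
|\xi(t_1+T)-\Phi(t_1+T,t_1)\xi(t_1)|\le C_T\bigl(|\xi(t_1)|^2+\sup|d|\bigr). \tag{16}
$$
The constants are uniform for $\mu$ in compact sets.

*The half-period map.* Consider the linear system between consecutive zeros of $p$, and let $r\in[0,\pi]$ be the elapsed time. There $|p|=\sin r$, the quantity $h=\varepsilon-\mu\operatorname{sign}(p)z$ is constant, and
$$
\varepsilon''+2\varepsilon'+(1+q)\varepsilon=h .
$$
Thus $v=e^r\varepsilon$ satisfies $v''+qv=he^r$. At a zero of $p$, continuity of $\xi$ gives the jump $(\varepsilon,\varepsilon',h)\mapsto(\varepsilon,-\varepsilon',2\varepsilon-h)$.

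By the symmetry of $q$, the transition matrix of (5) over $[0,\pi]$ has the form $\left(\begin{smallmatrix}m&u\\ n&m\end{smallmatrix}\right)$, with $m^2-un=1$. Take the solution $v$ with $h=1$ and zero initial data, and put $\tilde A=\rho v'(\pi)$. Green's identity against $U(\pi-r)$ and against $U(r)$ gives, respectively,
$$
\rho v(\pi)=A,\qquad \rho(u\tilde A-mA)=B .
$$
In the coordinates $(\varepsilon,\varepsilon+\varepsilon',h)$, the half-period map is therefore
$$
M=\begin{pmatrix}1&0&0\\2&-1&0\\2&0&-1\end{pmatrix}
\begin{pmatrix}\rho m&\rho u&A\\ \rho n&\rho m&\tilde A\\0&0&1\end{pmatrix}.
$$
Its trace is $2\rho u+2A-1$ and its determinant is $\rho^2$. Its principal minors of order two are $-\rho^2$, $-\rho m$ and $\rho m-2\rho u+2B$. Hence its characteristic polynomial is (6).

*Location of the roots.* By Jury's criterion [13], a real cubic $\chi=\lambda^3+a_2\lambda^2+a_1\lambda+a_0$ has all its roots in the open unit disc if
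$$
\chi(1)>0,\qquad \chi(-1)<0,\qquad |a_1-a_0a_2|<1-a_0^2 .
$$
Lemma 1 gives $|u|\le\pi$, $|A|\le1$ and $|B|\le\pi\rho$. So $|a_1|<0.55$, $|a_2|<3.3$ and $|a_0|<0.002$, which implies the third condition. Direct substitution gives
$$
\chi(-1)=-4\rho I,\qquad \chi(1)=4\rho\Bigl[\pi-u+\int_0^\pi\sinh(\pi-r)\,(r-U)\,dr\Bigr]. \tag{17}
$$
The first two conditions follow from Lemma 1, since $U\not\equiv r$.

*The exact rate.* Given $\beta'<\beta$, choose $T$ with $\|\Phi(t+T,t)\|\le\frac12e^{-\beta'T}$ for all $t$. By (16) with $d=0$, every sufficiently small error contracts by the factor $e^{-\beta'T}$ in time $T$. Iteration proves (13).

Suppose that the bound on $|\theta-\omega_0|$ held with some $\beta'>\beta$. Scaling the initial error to zero and using (16), we would get the same bound for the linear system. However, the solution belonging to a dominant eigenvalue $\lambda$ of $M$ satisfies $\varepsilon(t+\pi)=\lambda\varepsilon(t)$. Its component $\varepsilon$ is not identically zero, since otherwise (15) would force $z\equiv0$. This is a contradiction.

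*Dependence on the gain.* The product of the roots is $e^{-2\pi}$, so $\beta\le2\omega_0/3$. At $\mu=0$, we have $\chi=(\lambda-1)(\lambda+\rho)^2$. Integration by parts in (17) gives
$$
\chi(1)=4\rho\int_0^\pi\sinh(\pi-r)\,qU\,dr=2\mu(1+\rho)^2+O(\mu^2),
$$
where we used $U=r+O(\mu)$ and $\int_0^\pi r\sin r\sinh(\pi-r)\,dr=(1+\cosh\pi)/2$. The dominant root is thus $1-2\mu+O(\mu^2)$.

As $\mu\to\infty$, Lemma 1 gives $\chi\to(\lambda+1)(\lambda^2-\rho^2)$. By (17), the dominant root is then $-1+4\rho I(1+o(1))/(1-\rho^2)$. This proves (14). ∎

**Remark 1.** For small gains, (14) improves the coefficient $1/2$ of [9] to the exact value $2/\pi$, which is the mean of $|\sin t|$. The positive additive constant in the rate of [9] cannot be independent of $\gamma$, because $\beta\to0$ as $\gamma\to0$. Since $\beta$ is continuous and also vanishes as $\gamma\to\infty$, it is maximal at a finite value of $\mu$ that does not depend on the signal.

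We turn to large initial errors. The key observation is that the part of (3) containing $x_2$ can be integrated exactly:
$$
\varphi:=\theta-\gamma|x_1|\qquad\text{satisfies}\qquad \dot\varphi=-\gamma\operatorname{sign}(x_1)\,\sigma . \tag{18}
$$
For a small gain, $\varphi$ is therefore slow however large the filter state is.

**Theorem 3.** *There are absolute constants $\mu_0,C_0>0$ with the following property. Let the signal (1) be nominal, with $\mu\le\mu_0$, and put*
$$
\varphi_0=\theta(0)-\gamma|x_1(0)|,\qquad N_0=\sqrt{\theta(0)^2x_1(0)^2+x_2(0)^2}.
$$
*Suppose that $\varphi_0>0$ and*
$$
\varphi_0\ge C_0\,\frac{\gamma k}{\omega_0}\,\ln\Bigl(2+\frac{\omega_0N_0}{k\varphi_0}\Bigr). \tag{19}
$$
*Then every solution of (2), (3) has $\theta(t)>0$ for all $t\ge0$, and $\xi(t)=O(e^{-\beta't})$ for each $\beta'<\beta$.*

*Proof.* We work with (4), where $\theta=\varphi+\mu|x|$ and $\dot\varphi=-\mu s\sigma$. Put
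$$
N=\sqrt{\theta^2x^2+y^2},\qquad \Lambda=\begin{pmatrix}0&1\\-1&-2\end{pmatrix}.
$$
Condition (19) becomes $\varphi_0\ge C_0\mu\ln(2+N_0/\varphi_0)$.

We first fix a large $K$, then small $\delta$ and $\theta_1$, and finally $\mu_0$ and $C_0$. The implicit constants depend on none of these in Step 1, on $K$ only in Step 2, and on $K,\delta,\theta_1$ only in Step 3.

*Step 1: decay of a large filter state.* Let $T_1$ be the first time at which $N\le K\varphi$. We show that $T_1$ is finite and that $\varphi\ge3\varphi_0/4$ up to $T_1$. By continuity, it suffices to argue while $\varphi\ge\varphi_0/2$. For large $C_0$, this implies $\mu\le\delta\varphi$.

Before $T_1$, all zeros of $x$ are simple. On an interval without zeros, $\psi=\varphi+\mu sp$ is constant, so $\varphi$ varies by at most $2\mu$. On such an interval, put
$$
a=|x|,\quad v=sy,\quad \Theta=\psi+\mu a,\quad F=(\Theta+\psi)a,\quad d=(\theta+\Theta)sp,\quad \tilde v=v-d .
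$$
The variable $Y=\tilde v+F$ equals $v+(\theta^2-\psi^2)/\mu$. From (4),
$$
\dot a=\tilde v+d,\qquad \dot F=2\Theta v,\qquad \dot Y=-\theta^2a .
$$
Let $\iota=\delta+1/K$. Since $\varphi<N/K$ and $\mu a\le\delta N$, we have $\theta=\Theta(1+O(\delta))$ and $d=O(\iota N)$. Hence the energy
$$
E=Y^2+\tilde v^2+4\int_0^a(\psi+\mu r)^2r\,dr
$$
satisfies $E\asymp\Theta^2a^2+\tilde v^2\asymp N^2$. For small $\iota$,
$$
\dot E=-2\theta^2aF-4\Theta\tilde v^2+4(\Theta^2-\theta^2)a\tilde v+4\Theta d(\Theta a-\tilde v)\le-c\,\Theta E . \tag{20}
$$

Consider an interval between consecutive zeros, entered with speed $v_0$. By (20), $N\le Cv_0$ throughout it. Let $J=\int\Theta\,dt$, taken from its start to the first time at which $v=0$. At that time, $F\le CJv_0$, and so $|Y|\le C(J+\iota)v_0$. On the other hand, $Y$ starts at $v_0(1+O(\iota))$ and changes by at most $CJv_0$. Therefore $J\ge c$.

At a zero of $x$, we have $E=2y^2(1+O(\iota))$ on either side. For small $\iota$, (20) thus shows that $|y|$ decreases by a fixed factor from one zero to the next. At the first zero $|y|\le CN_0$, and at every zero before $T_1$ we have $|y|>K\varphi_0/2$. So there are at most $C\ln(2+N_0/\varphi_0)$ zeros, and
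$$
|\varphi-\varphi_0|\le C\mu\ln(2+N_0/\varphi_0)\le\varphi_0/4
$$
for large $C_0$. By (20), each of the finitely many intervals has finite length. Thus $T_1$ is finite, and $\varphi(T_1)\ge C_0\mu/2$.

*Step 2: escape from low frequencies.* Let $T_2\ge T_1$ be the first time at which $\varphi\ge\theta_1$. We show that $T_2$ is finite and that $N(T_2)\le C\theta(T_2)$. This is immediate if $T_2=T_1$. Otherwise, we argue on $[T_1,T_2)$ as long as $\varphi\ge\mu/\delta$, and verify below that this inequality persists. Put
$$
X=x+2\varphi\sigma,\qquad V=y-2\theta p-4\varphi^2\sigma,\qquad Z=(X,V/\varphi).
$$
Then $|Z(T_1)|\le K_1:=2K+10$. While $|Z|\le K_1+1$, we have $\theta=\varphi+O(\mu)$ and $y=O(\varphi)$. Differentiation gives
$$
\dot X=V+O(\mu+\varphi^2),\qquad \dot V=-\varphi^2X-2\varphi V+2\mu s\sigma p+O(\mu\varphi+\varphi^3). \tag{21}
$$
Fix $\kappa=1/200$, and choose $L$ with $K_1\|e^{L\Lambda}\|\le\kappa/2$.

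*Claim.* Suppose that $|Z|\ge\kappa$ on $[t_1,t_2]$ and $|Z(t_1)|\le K_1$, and put $\varphi_1=\varphi(t_1)$. Then $t_2-t_1<L/\varphi_1$, and on this interval $|Z|\le|Z(t_1)|+\kappa$ and $|\varphi-\varphi_1|\le C\mu$.

To prove the claim, argue as long as $t-t_1\le L/\varphi_1$, $|Z|\le K_1+1$ and $\varphi_1/2\le\varphi\le2\varphi_1$. Outside the strip $|X|\le5\varphi_1$, we have $s=\operatorname{sign}X$. Inside it, $|V|\ge\kappa\varphi_1/4$. By (21), $\dot X$ then has the sign of $V$ and modulus at least $\kappa\varphi_1/8$. Each visit to the strip therefore lasts at most $80/\kappa$, and consecutive visits have opposite directions.

Between two visits, $V$ must change by at least $\kappa\varphi_1/2$. Since $s$ is constant there and $2\sigma p=\frac{d}{dt}p^2$, the term $2\mu s\sigma p$ contributes at most $\mu\le\delta\varphi_1$. The other terms of $\dot V$ are $O(\varphi_1^2)$. So the visits are at least $c/\varphi_1$ apart, and there are at most $C$ of them.

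It follows that the integrals of $s\sigma$ and $s\sigma p$ over every subinterval are bounded by $C$. In particular, $\varphi=\varphi_1+O(\mu)$. By (21), $W=(X,V/\varphi_1)$ solves $\dot W=\varphi_1\Lambda W+g$, where every partial integral of $g$ is $O(\delta+\theta_1)$. Variation of constants and one integration by parts yield
$$
Z(t)=e^{\varphi_1(t-t_1)\Lambda}Z(t_1)+O(\delta+\theta_1).
$$
Choose $\delta$ and $\theta_1$ so that the error is below $\kappa/2$. Since $\Lambda+\Lambda^T\le0$, the exponential has norm at most one. The provisional bounds on $Z$ and $\varphi$ are therefore never reached. At time $t_1+L/\varphi_1$ we would have $|Z|<\kappa$. This proves the claim.

By the claim, unless $T_2$ comes first, $|Z|\le\kappa$ is attained in finite time, with a loss of at most $C\mu$ in $\varphi$. Applying the claim to later excursions shows that $|Z|\le2\kappa$ from then until $T_2$.

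In this last regime, put $r=X/(2\varphi)$, so that $x=2\varphi(r-\sigma)$. By (21), $|\dot r|\le2\kappa$ whenever $|r|\le1$. Note that $2\kappa\cdot2\pi<1/8$. Consider a period $[t,t+2\pi]$ within the regime.

- If $|r(t)|\le1/4$, then $s=-\operatorname{sign}\sigma$ wherever $|\sigma|>3/8$.
- If $|r(t)|>1/4$ and $s_0=\operatorname{sign}r(t)$, then $s=s_0$ wherever $s_0\sigma\le1/8$.

Integrate $\dot\varphi=-\mu s\sigma$, using $\int_t^{t+2\pi}\sigma=0$ in the second case. This gives
$$
\varphi(t+2\pi)-\varphi(t)\ge
\begin{cases}3\mu,&|r(t)|\le1/4,\\[1mm]
\dfrac\mu8\displaystyle\int_t^{t+2\pi}|s-s_0|\,dt',&|r(t)|>1/4 .\end{cases}\tag{22}
$$
Hence $\varphi\ge\varphi(T_1)-C\mu\ge(C_0/2-C)\mu>\mu/\delta$ for large $C_0$, as required.

Suppose that $T_2=\infty$. The left side of (22) is then nonnegative, Lipschitz and integrable, so it tends to zero. Consequently, $|r|>1/4$ eventually, with a fixed sign $s_0$, and $\int^\infty|s-s_0|\,dt<\infty$. The identity
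$$
\frac{d}{dt}\Bigl(y+\frac{s_0\theta^2}{\mu}\Bigr)=-\theta^2x+2\theta(1-s_0s)(\sigma-y)
$$
then shows that $\int^t\theta^2x\,dt'$ stays bounded.

However, $s_0\theta^2x\ge2\varphi\theta^2(\frac14-s_0\sigma)$, and $\varphi\theta^2$ varies by a relative amount $O(\delta)$ in one period. Each period thus contributes at least $c(\mu/\delta)^3$ to $\int s_0\theta^2x\,dt$. This contradiction shows that $T_2$ is finite. The bound $|Z|\le K_1+1$ gives $N(T_2)\le C\theta(T_2)$.

*Step 3: convergence.* The frozen response of the filter is
$$
\bar x=\frac{2\theta}{1+\theta^2}\sin\bigl(t+\phi(\theta)\bigr),\qquad \bar y=\partial_t\bar x,\qquad \phi(\theta)=-2\arg(\theta+i).
$$
As in [9], it satisfies
$$
\sigma-\bar y=\frac{\theta^2-1}{2\theta}\,\bar x,\qquad |\sigma-\bar y|=\Omega\,|\sin(t+\phi)|,\qquad \Omega=\frac{|\theta^2-1|}{\theta^2+1}. \tag{23}
$$
The deviation $D=(\theta(x-\bar x),\,y-\bar y)$ obeys
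$$
\dot D=\theta\Lambda D+\dot\theta\,\bigl(D_1/\theta-\theta\,\partial_\theta\bar x,\;-\partial_\theta\bar y\bigr).
$$
Here $|\partial_\theta\bar x|,|\partial_\theta\bar y|\le2/(1+\theta^2)$ and $|\dot\theta|\le\mu(\Omega+|D|)$. Put $n=\sqrt{D^TPD}$, where $P\Lambda+\Lambda^TP$ is minus the identity. At $T_2$, we have $\theta\ge\theta_1$ and $n\le K_2\theta$ for a constant $K_2$.

While $\theta\ge\theta_1/2$ and $n\le2K_2\theta$, we obtain, for small $\mu_0$,
$$
\dot n\le-c\,\theta n+C\mu\Omega . \tag{24}
$$
If moreover $n\ge K_2\theta$, then $\frac{d}{dt}(n/\theta)\le-cK_2\theta+C\mu<0$. So the bound on $n/\theta$ persists.

If $s\ne\operatorname{sign}\bar x$, then $|\bar x|\le|x-\bar x|$, and (23) gives $|\sigma-\bar y|\le Cn$. Thus, almost everywhere,
$$
\frac{d}{dt}|\theta-1|\le-\mu\Omega\,|\sin(t+\phi)|+C\mu n . \tag{25}
$$
Let $b(\tau)=\int_0^\tau(|\sin r|-2/\pi)\,dr$, which is bounded, and define
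$$
\mathcal L=|\theta-1|+\mu\,\Omega(\theta)\,b\bigl(t+\phi(\theta)\bigr)+C_1\mu n .
$$
The functions $\Omega$ and $\phi$ are Lipschitz. Choosing first $C_1$ large and then $\mu_0$ small, we get from (24), (25)
$$
\dot{\mathcal L}\le-\tfrac2\pi\mu\Omega+C\mu n+C\mu^2(\Omega+n)+C_1\mu(-c\,\theta_1n+C\mu\Omega)\le-\tfrac\mu2(\Omega+n). \tag{26}
$$
At any time when $\theta=\theta_1$, we have $\mathcal L\le1-\theta_1+C\mu$. By (26), afterwards $\theta\ge\theta_1-C\mu>\theta_1/2$. So the lower bound on $\theta$ also persists.

Since $\Omega\le C|\theta-1|$, we have $\mathcal L\ge\frac12|\theta-1|+C_1\mu n$. Hence $\theta$ is bounded, and on its range $\Omega$ is at least a positive multiple of $|\theta-1|$. Now (26) forces $\mathcal L\to0$, and therefore $\xi\to0$. Theorem 2 supplies the rate. Positivity of $\theta$ before $T_2$ follows from $\theta\ge\varphi>0$. ∎

**Remark 2.** Every fixed initial state with $\theta(0)>0$ meets the assumptions of Theorem 3 once $\gamma$ is small enough. In this sense, the theorem proves the convergence asserted in [9] for nominal signals. For a filter starting at rest, it suffices that
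$$
\gamma\le c\,\frac{\omega_0}{k}\min\{\omega_0,\theta(0)\} \tag{27}
$$
with an absolute constant $c$. There is no upper bound on $\theta(0)$.

For general initial states, the cone $\theta>\gamma|x_1|$ is nearly the largest set from which lock with a positive estimate is possible. Indeed, if $\varphi_0<-2\gamma k/\omega_0$, then (18) gives $\theta<0$ at the first zero of $x_1$. A solution without such a zero cannot approach the locked state.

It remains to include noise and drift.

**Theorem 4.** *Let $\gamma>0$ be arbitrary, and let $(k(t),\omega_0(t))$ stay in a compact set $\mathcal P\subset(0,\infty)^2$. Let $0<\beta'<\min_{\mathcal P}\beta$, with $\beta$ from (12). There are $\alpha,r_*,\nu_*>0$ such that $\nu\le\nu_*$ and $|\xi(0)|\le r_*$ imply*
$$
|\xi(t)|\le\alpha\,|\xi(0)|\,e^{-\beta't}+\alpha\nu\qquad\text{for all }t\ge0. \tag{28}
$$
*The condition $|\xi(0)|\le r_*$ can be replaced by the gain and initial-state conditions of Theorem 3, evaluated at $k(0),\omega_0(0)$. In that case, $\alpha$ and $\nu_*$ also depend on the initial data.*

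*Proof.* The half-period matrices depend continuously on $(k,\omega_0)\in\mathcal P$, and their spectral radii are below $e^{-\pi\beta'/\omega_0}$. By compactness, a single $T$ gives $\|\Phi(t+T,t)\|\le\frac12e^{-\beta'T}$, in the original units, for all frozen parameters and phases.

On $[t,t+T]$, compare (1) with the nominal signal that has the same amplitude, frequency and phase at time $t$. The two signals, and their locked states, differ by at most $C\nu$. For $|\xi(t)|\le r_*$, with $r_*$ and $\nu$ small, (16) gives
$$
|\xi(t+T)|\le e^{-\beta'T}|\xi(t)|+C\nu .
$$
If $\nu_*$ is small, the right side is again at most $r_*$. Iteration, together with the Gronwall bound preceding (16), proves (28).

For the last statement, (18) bounds $\varphi$ and $\dot\varphi$ on every finite interval. Since $\theta\ge\varphi$, the function
$$
H=\tfrac12x_2^2+\int_0^{|x_1|}(\varphi+\gamma r)^2r\,dr
$$
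satisfies
$$
\dot H=2\theta x_2(\sigma-x_2)+2\dot\varphi\int_0^{|x_1|}(\varphi+\gamma r)r\,dr\le C(1+H)
$$
there. So all solutions with the given initial data and $\nu\le1$ are uniformly bounded and uniformly Lipschitz on finite intervals.

We claim that, for small $\nu$, they all reach $|\xi|\le r_*$ within a common finite time. Otherwise, there are solutions with $\nu_j\to0$ and $|\xi_j|>r_*$ on $[0,j]$. A subsequence converges locally uniformly. Its limit solves the nominal system, because the set-valued sign has a closed graph and convex values. This limit satisfies $|\xi|\ge r_*$ forever, contrary to Theorem 3. Applying the first statement from the entry time, and enlarging $\alpha$, completes the proof. ∎

## 5. Analytical examples

### 5.1. A periodic solution that never locks

We show that, for every sufficiently small $\mu$, system (4) has a $2\pi$-periodic solution with $\theta(0)>0>\theta(\pi/2)$. Thus the global statement of [9] fails if it is read as covering all initial filter states at a fixed gain.

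On an interval where $x>0$, put $X=\mu x$ and $\varphi=-\ell+\mu\cos t$, with $\ell>0$. Then (4) becomes
$$
\ddot X+2\theta\dot X+\theta^2X=2\mu\theta\sin t,\qquad \theta=X-\ell+\mu\cos t . \tag{29}
$$
We seek a solution that is positive on $(-\pi/2,\pi/2)$ and vanishes at both ends, with opposite nonzero velocities. It extends to a solution of (4) by $x(t+\pi)=-x(t)$ and $\theta(t+\pi)=\theta(t)$.

For $\mu=0$, the substitution $X=\ell(1+h(\ell t))$ gives
$$
h'=Y-h^2,\qquad Y'=-g(h),\qquad g(h)=h^2(1+h).
$$
For $H\ge1$, consider the arc in $h\ge-1$ through $h=H$, $h'=0$. Backward in time, $Y$ increases from $H^2$, so the arc reaches $h=-1$ transversally.

Forward in time, $h$ decreases, since $h''<0$ at any zero of $h'$ with $h>-1$, $h\ne0$. Suppose that $h$ stayed positive forever. Then $Y\ge0$ always and $h\to0$. Since $-h'\le h^2$, this would give $Y\ge\int_t^\infty h^2\ge h$, which contradicts $Y<h^2$ once $h<1$. So $h$ crosses zero, with $Y<0$ because $(0,0)$ is an equilibrium. It then reaches $-1$ transversally.

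The entry speed $w$, the exit speed $R$ and the duration $T$ of the arc are therefore continuous in $H$. Differentiating $\frac12(Y-1)^2+\int_{-1}^hg$ along the arc gives
$$
\tfrac12(R^2-w^2)=\int g(h)(1-h^2)\,dt .
$$
This is positive for $H=1$. The arcs are nested, so the contribution of $|h|\le1$ is at most its value for $H=1$. For $H>2$, the descent from $H$ to $2$ contributes at most $-3\int g\,dt\le-3(H^2-4)$. The remaining parts contribute nonpositively. Hence $R<w$ at some $H=H_1$.

Choose $0<\ell_1<\min T/\pi$ and $\ell_2>\max T/\pi$, with the extrema taken over $[1,H_1]$. For $(H,\ell)\in[1,H_1]\times[\ell_1,\ell_2]$, start (29) at $t=-\pi/2$ with $X=0$ and $\dot X=\ell^2w(H)$. Consider two functions on this rectangle: the exit speed minus the entry speed, and the duration minus $\pi$.

At $\mu=0$, the first has opposite strict signs on the sides $H=1$ and $H=H_1$. The second has opposite strict signs on the sides $\ell=\ell_1$ and $\ell=\ell_2$. By transversality, both remain continuous and keep these signs for small $\mu$. Under exactly these conditions, the Poincaré–Miranda theorem [14] gives a common zero. This is the required solution, and $\theta(\pi/2)=-\ell<0$.

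It remains to check the sign of $\theta(0)$. Since $Y$ decreases, each unperturbed arc passes the level $-r$ faster than the level $r\in(0,1)$, both when rising and when falling. It thus spends more than half of its duration in the single interval where $h>0$. In particular, $h>0$ at its midpoint in time, uniformly for $H\in[1,H_1]$. Hence $\theta(0)>0$ for small $\mu$.

### 5.2. A low initial estimate

Let $x(0)=y(0)=0$ and $0<\theta(0)\le\mu$ in (4), with $\mu$ small. As long as $t\le\pi$ and $0<\theta<2\mu$, the impulse response of $\ddot x+2\theta\dot x+\theta^2x$ from time $\tau$ lies between $(t-\tau)/2$ and $2(t-\tau)$. The forcing $2\theta\sin t$ is nonnegative, so $0<x\le C\mu$ for $t>0$. By (18),
$$
\theta(t)=\theta(0)-\mu(1-\cos t)+O(\mu^2).
$$
Thus $\theta$ stays below $2\mu$ and reaches zero before $t=\pi$. In the original units, positivity is lost when $\theta(0)\le\gamma k/\omega_0$. The dependence of (27) on $\theta(0)$ is therefore optimal, up to the constant, for the conclusion of Theorem 3.

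### 5.3. A persistent disturbance

Let $\sigma=k\sin\omega_0t+\nu\sin3\omega_0t$ with $\nu>0$, and suppose that $\theta\to\omega_0$. Then the state of (2) approaches the periodic response of the filter tuned to $\omega_0$. In that response, $x_1$ is a nonzero trigonometric polynomial and $\sigma-x_2$ is a nonzero sinusoid. On a fixed part of each late period, both are bounded away from zero. By (3), $\theta$ changes there by at least a fixed amount, which is a contradiction. The residual term in (28) therefore cannot be omitted for any gain.

## 6. Conclusions

The one-parameter estimator of [9] has been analyzed without neglecting the filter transients. For a pure sinusoid, its locked state is locally exponentially stable for every gain, and the exact rate is given by (12). For small gains, convergence holds on the unbounded region (19), while a periodic solution rules out convergence from all initial states. Both convergence results persist, up to a proportional residual error, under sufficiently small bounded noise and slow drifts of amplitude and frequency. We have not evaluated the absolute constants $\mu_0$ and $C_0$. The size of the region of attraction for large gains, and the behavior under unbounded random noise, remain open.

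## References

[1] P. A. Regalia, An improved lattice-based adaptive IIR notch filter, IEEE Trans. Signal Process. 39 (1991) 2124–2128.

[2] M. Bodson, S. C. Douglas, Adaptive algorithms for the rejection of sinusoidal disturbances with unknown frequency, Automatica 33 (1997) 2213–2221.

[3] L. Hsu, R. Ortega, G. Damm, A globally convergent frequency estimator, IEEE Trans. Automat. Control 44 (1999) 698–713.

[4] M. Mojiri, A. R. Bakhshai, An adaptive notch filter for frequency estimation of a periodic signal, IEEE Trans. Automat. Control 49 (2004) 314–318.

[5] R. Marino, P. Tomei, Global estimation of n unknown frequencies, IEEE Trans. Automat. Control 47 (2002) 1324–1328.

[6] X. Xia, Global frequency estimation using adaptive identifiers, IEEE Trans. Automat. Control 47 (2002) 1188–1193.

[7] G. Pin, B. Chen, G. Fedele, T. Parisini, Robust frequency-adaptive quadrature phase-locked-loops with Lyapunov-certified global stability, IEEE Trans. Control Syst. Technol. 31 (2023).

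[8] S. Golestan, J. M. Guerrero, J. C. Vasquez, A. M. Abusorrah, Y. Al-Turki, Standard SOGI-FLL and its close variants: precise modeling in LTP framework and determining stability region/robustness metrics, IEEE Trans. Power Electron. 36 (2021) 409–422.

[9] M. Ruderman, One-parameter robust global frequency estimator for slowly varying amplitude and noisy oscillations, Mech. Syst. Signal Process. 170 (2022); arXiv:2101.12497.

[10] M. Ruderman, E. Brescia, P. R. Massenio, G. L. Cascella, D. Naso, Robust synchronous reference frame phase-locked loop (PLL) with feed-forward frequency estimation, IEEE Trans. Control Syst. Technol., accepted 2026; arXiv:2509.19111.

[11] A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.

[12] P. Hartman, Ordinary Differential Equations, Wiley, 1964.

[13] E. I. Jury, Theory and Application of the z-Transform Method, Wiley, 1964.

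[14] W. Kulpa, The Poincaré–Miranda theorem, Amer. Math. Monthly 104 (1997) 545–550.
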